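# Sharp Bounds on Counterfactual Variance Attributions and the Reliability of Asymmetric Shapley Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Root-cause analysis asks how much of the variance of a target originates at each node of a causal graph. The answer depends on structural equations that neither observations nor experiments determine. We bound it for arbitrary graphs and arbitrary sets of nodes. The lower bound uses only the coalitions evaluated by Asymmetric Shapley Values (ASV), and is sharp for continuous variables. The upper bound comes from rearranging the target along the graph, and is sharp for monotone networks. Without monotonicity, we classify every graph and set of nodes: the explained variance is identified, or its maximum has an explicit formula, or its maximum is NP-hard to compute. We then show that ASV is consistent with every structural model that fits the data, but that each of its orderings gives the earlier variables the least credit possible. The rearrangement yields an attribution with the same guarantee which, in monotone networks, gives them the most. Finally, for additive causal models we determine the entire range of possible variance decompositions.

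## I. Introduction

A degraded service or a delayed train can usually be predicted from several variables along a causal chain. Root-cause analysis should credit the variable where the variation arose, rather than those that passed it on. Asymmetric Shapley Values (ASV) [2] attempt this by revealing causes before their effects.

Kelen, Petreczky, Kersch and Benczúr [1] asked whether the attempt succeeds. They gave examples in which ASV appears to overpay the later variable, and proposed generalized additive models (GAMs) as a remedy. They also noted the main obstacle to a general answer, which is the lack of a ground truth.

Structural causal models supply one. Each variable is a function of its parents and of an independent noise term, and the variance of the target decomposes over these terms. Intrinsic causal contributions [3] and counterfactual explainability [4] are both defined through this decomposition. However, models with the same graph and the same observational and interventional distributions can have very different decompositions. In applications the ambiguity is removed by assuming additive noise or comonotone potential outcomes. Such an assumption on counterfactuals cannot be confirmed from data.

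We dispense with these assumptions and study three questions.

- **RQ1** What do the graph and the distribution determine about the true contributions?
- **RQ2** Which attributions are consistent with every model that fits, and where does ASV lie among them?
- **RQ3** What kind of additivity makes ASV the only such attribution?

Our main result is Theorem IV.1. It places the variance explained by any set of noise terms between two functionals of the observed distribution. For continuous monotone networks on any graph, both bounds are sharp, each for all sets at once.

Section II reviews earlier work and Section III fixes notation. Sections IV, V and VI answer the three questions in turn. Section VII treats classification and Section VIII computation. The longer proofs are in the Appendix.

## II. Related literature

Janzing et al. [3] defined intrinsic causal contributions and showed with a parity example that they depend on the structural equations. Contributions taken along a topological order are an exception: they are identified, as discussed in [5]. Theorem V.1(a) is a direct consequence of this known fact. Gao and Zhao [4] name partial identification as a fundamental difficulty for counterfactual explainability, and obtain point identification by assuming comonotonicity. Lei et al. [6] bound the corresponding quantity for a single cause. We know of no earlier sharp bounds for these quantities on general graphs.

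For finite variables, counterfactual bounds can be written as polynomial programs [7], [8], generally of exponential size. Zhou and Sun [9] give sharp bounds for a different target, posterior attribution given a complete factual record.

Our upper bound uses the classical fact that comonotone sums are largest in convex order [10]. Sorting a function one coordinate at a time is familiar from statistics [11] and from the analysis of Boolean functions [12]. Quantile couplings are known to solve transport problems between monotone processes [13], [14], and transport along a causal graph is studied in [15]. The quantile average in Theorem IV.2 is a one-dimensional Wasserstein barycenter [16], and our lower bound has the form of a permission game [17].

## III. Background

### A. Causal networks and ASV

Let $G$ be a directed acyclic graph on $V=\{1,\dots,n\}$. The nodes are numbered in a topological order that begins with the roots $1,\dots,r$. The variable $X_j$ takes values in a closed subset of $\mathbb R$ and has kernel $P_j(\cdot\mid x_{pa(j)})$ given its parents. A *network* consists of $G$, these kernels, and a square-integrable target $T=f(X)$. A noisy target is included as a last node. We assume that there are no hidden confounders.

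A set is *ancestral* if it contains the parents of each of its members. We write $S^\circ$ for the largest ancestral subset of $S$. As in [1], the variance reduction of $S$ is
$$L(S)=\operatorname{Var}E[T\mid X_S].$$
For a topological order $\pi$, let $R_j$ be the set of nodes before $j$, and put
$$\phi^\pi_j=L(R_j\cup\{j\})-L(R_j).$$
Distal ASV is the average of $\phi^\pi$ over all topological orders. We count variance reduction as positive, which reverses the sign used in [1].

### B. Structural models and true contributions

A structural model $M$ consists of independent noise terms $N_j$, with values in standard Borel spaces, and of equations $X_j=F_j(X_{pa(j)},N_j)$. It is *compatible* if $F_j(x,N_j)$ has law $P_j(\cdot\mid x)$ for every $j$ and $x$. Checking almost every $x$ suffices, since an equation can be repaired on a null set. Define
$$v_M(S)=\operatorname{Var}E[T\mid N_S]=\sum_{\emptyset\ne B\subseteq S}\sigma^2_M(B).\tag{1}$$
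Here $\sigma^2_M(B)\ge0$ is the variance of the component of $T$ indexed by $B$ in its Hoeffding decomposition [18] with respect to the noise terms.

The intrinsic causal contribution [3] is the Shapley value of $v_M$, which by [19] equals
$$\mathrm{ICC}_j(M)=\sum_{B\ni j}\sigma^2_M(B)/|B|.$$
The counterfactual explainability [4] of $S$ is
$$\xi_M(S)=1-v_M(V\setminus S)/\operatorname{Var}T.$$

We write $Y\preceq Y'$ for the convex order, meaning that $E\psi(Y)\le E\psi(Y')$ for every convex $\psi$.

## IV. Sharp bounds on variance reduction

We first construct a function of independent inputs from the network alone. Start with $g_n=f$. For $j=n,\dots,r+1$, replace the argument $x_j$ by a quantile level $u_j\in(0,1)$:
$$g_{j-1}(x_{<j},u_j,u_{>j})=\inf\Big\{t:\ P_j\big(\{y:g_j(x_{<j},y,u_{>j})\le t\}\mid x_{pa(j)}\big)\ge u_j\Big\}.\tag{2}$$
Each of these functions is Borel. Let $Z=(X_1,\dots,X_r,U_{r+1},\dots,U_n)$, where the $U_j$ are uniform on $(0,1)$ and all coordinates are independent. The *causal rearrangement* of $T$ and its variance reduction are
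$$T^\uparrow=g_r(Z),\qquad v^\uparrow(S)=\operatorname{Var}E[T^\uparrow\mid Z_S].$$

We call the network *monotone* if $f(x)$ and all tail probabilities $P_j((t,\infty)\mid x_{pa(j)})$ are nondecreasing in each non-root coordinate. The dependence on roots, such as configuration settings, is unrestricted. This is a condition on the kernels and the target, not on counterfactuals. It holds for linear models with nonnegative coefficients, for noisy-OR networks, and for the delay model of [3].

Let $Q_j(x,\cdot)$ be the quantile function of $P_j(\cdot\mid x)$. The *quantile model* has noise $Z$ and equations $X_j=Q_j(X_{pa(j)},U_j)$ for $j>r$.

**Theorem IV.1 (Sharp bounds).**

(a) *In every network, $T^\uparrow$ has the law of $T$. For every compatible $M$ and every $S\subseteq V$,*
$$E[T\mid X_{S^\circ}]\ \preceq\ E[T\mid N_S]\ \preceq\ E[T^\uparrow\mid Z_S].$$
*In particular,*
$$L(S^\circ)\le v_M(S)\le v^\uparrow(S).\tag{3}$$

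(b) *If every node that has a child has an atomless kernel, there are compatible models $M_m$ with $v_{M_m}(S)\to L(S^\circ)$ for all $S$.*

(c) *If the network is monotone, then $T=T^\uparrow$ almost surely in the quantile model. This model therefore attains the upper bound for all $S$.*

(d) *For each $S$, the values $v_M(S)$ over compatible models form an interval.*

The proof is in Appendix B. The theorem answers RQ1. Under the hypotheses of (b) and (c), the possible values of $\xi_M(S)$ form an interval with endpoints
$$1-\frac{v^\uparrow(V\setminus S)}{\operatorname{Var}T}\qquad\text{and}\qquad 1-\frac{L(nd(S))}{\operatorname{Var}T},$$
where $nd(S)$ consists of the nodes outside $S$ that do not descend from it. In a monotone network, the quantity estimated in [4] under comonotonicity is thus the exact lower bound when that assumption is dropped.

**Example 1 (Accumulated delay).** On the chain $1\to\dots\to n$, let $X_j$ be a standard Gaussian random walk and let $T=X_n$. Then $v^\uparrow(S)=|S|$, and $L(S^\circ)$ is the length of the longest initial segment contained in $S$. The sharp bounds on $\xi_M(\{j\})$ are $1/n$ and $(n-j+1)/n$.

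The hypothesis of (b) cannot be omitted. On $1\to2$, let $X_1$ be uniform on $\{1,\dots,k\}$, let $X_2$ be an independent fair sign, and let $T=w_{X_1}X_2$. The minimum of $v_M(\{2\})$ is the minimum of $(\sum_a s_aw_a/k)^2$ over signs $s_a$. Deciding whether it vanishes is the Partition problem.

We next consider the exact maximum $\bar v(S)=\sup_M v_M(S)$ without monotonicity. Say that $S$ is *entered at* $i$ if $i\in S$ has a parent outside $S$. Put
$$h_i(x,y)=E[T\mid X_{pa(i)}=x,\ X_i=y],$$
and let $q_i(x,\cdot)$ be the quantile function of $h_i(x,Y)$ for $Y\sim P_i(\cdot\mid x)$. Below, $U$ is uniform and independent of $X$.

**Theorem IV.2 (Trichotomy).** *Fix $G$ and $S$.*

(a) *If $S$ is entered nowhere, then $v_M(S)=L(S)$ for every compatible model.*

(b) *If $S$ is entered only at $i$, and $A=S\setminus\{i\}$ consists of parents of $i$, then*
$$\bar v(S)=\operatorname{Var}E\big[q_i(X_{pa(i)},U)\mid X_A,U\big].\tag{4}$$
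*One compatible model attains (4) for all such sets.*

(c) *In every other case, computing $\bar v(S)$ is NP-hard, where the input is a network on $G$ with finite ranges, given by rational tables.*

The proof is in Appendix C. In (a) and (b), the value can be computed from such tables in polynomial time by summing and sorting. Part (c) applies already to a chain of three nodes. Hence, unless P = NP, no efficiently computable upper bound is sharp for all networks.

Every singleton falls under (a) or (b). The largest possible main effect of node $j$ is therefore, in every network,
$$b_j:=\bar v(\{j\})=\operatorname{Var}E\big[q_j(X_{pa(j)},U)\mid U\big].\tag{5}$$

## V. Analysis of ASV through the bounds

In general, no method can recover the true decomposition. A method can still guarantee that it credits each variable only for components in which that variable takes part.

Write $\phi(S)=\sum_{j\in S}\phi_j$. We call $\phi\in\mathbb R^n$ *valid* if
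$$\phi(V)=\operatorname{Var}T\quad\text{and}\quad\phi(S)\ge v_M(S)\quad\text{for all $S$ and all compatible $M$}.\tag{6}$$
Fix $M$. By (1) and the supply–demand theorem [20], these conditions hold for $M$ exactly when $\phi$ arises by dividing each $\sigma^2_M(B)$ into nonnegative shares among the members of $B$. A valid attribution is thus a division of the true components, whichever compatible model is true.

Let $\sigma^2_\uparrow(B)$ be the variances of the Hoeffding components of $T^\uparrow$ with respect to $Z$. Two ways of dividing them are
$$\phi^{\rm sym}_j=\sum_{B\ni j}\frac{\sigma^2_\uparrow(B)}{|B|},\qquad
\phi^{\rm root}_j=\sum_{B:\ \min B=j}\sigma^2_\uparrow(B).$$

**Theorem V.1 (Valid attributions).**

(a) *In every network, each $\phi^\pi$ is valid, and so is distal ASV.*

(b) *In every network, each division of the components of $T^\uparrow$ among their members is valid. This includes $\phi^{\rm sym}$ and $\phi^{\rm root}$. In a monotone network, there are no other valid attributions.*

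(c) *Let $\pi=(1,\dots,n)$ and $A=\{1,\dots,k\}$. Every valid $\phi$ satisfies $\phi(A)\ge\phi^\pi(A)$. In a monotone network, it also satisfies $\phi(A)\le\phi^{\rm root}(A)$.*

*Proof.* Initial segments of a topological order are ancestral, so $L=v_M$ on them by Theorem IV.2(a). By (1), $\phi^\pi$ gives each $\sigma^2_M(B)$ to the last member of $B$. Since (6) defines a convex set, (a) follows.

The divisions in (b) are exactly the vectors with $\phi(V)=\operatorname{Var}T$ and $\phi(S)\ge v^\uparrow(S)$ for all $S$. These conditions imply (6) by Theorem IV.1(a). In a monotone network, they also follow from (6) by Theorem IV.1(c).

For (c), validity gives $\phi(A)\ge L(A)=\phi^\pi(A)$. In a monotone network, it also gives
$$\phi(A)=\operatorname{Var}T-\phi(V\setminus A)\le\operatorname{Var}T-v^\uparrow(V\setminus A)=\phi^{\rm root}(A).\qquad\blacksquare$$

Like ASV, both new attributions give nothing to a variable that is a function of its parents, because (2) then does not depend on $u_j$. On a graph without edges, $\phi^{\rm sym}$ is the usual Shapley effect. The dependence on the numbering can be removed by averaging over admissible numberings, which preserves validity.

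The following examples use the graph $1\to2$. Its valid attributions are those with total $\operatorname{Var}T$ and
$$b_2\le\phi_2\le\operatorname{Var}T-L(\{1\}).$$
ASV is the right endpoint and $\phi^{\rm root}$ is the left one.

**Example 2 (Parity).** Let $X_1,X_2$ be independent fair signs and let $T=X_1X_2$. ASV gives everything to $X_2$, which is presented as an anomaly in [1, Example 1]. However, the model $X_2=X_1N_2$ with a fair sign $N_2$ is compatible and has $T=N_2$. Once the edge is allowed, ASV is the only valid attribution. If the edge is known to be absent, distal ASV splits the variance equally.

**Example 3 (Product).** Let $X_1,X_2$ be jointly standard Gaussian with correlation $\rho$, and let $T=X_1X_2$. With $\Phi$ the normal distribution function,
$$q_2(x,u)=\rho x^2+\sqrt{1-\rho^2}\,|x|\,\Phi^{-1}(u).$$
The valid range is $\frac2\pi(1-\rho^2)\le\phi_2\le1-\rho^2$. The case $\rho=0$ is [1, Example 3]. There ASV can be corrected in favor of $X_1$, but the equal split is not valid.

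**Example 4 (Rare fault).** Let $X_1\sim\mathrm{Bernoulli}(p)$ indicate a fault. Let $X_2$ be standard Gaussian if the fault occurs and zero otherwise, and let $T=X_2$. ASV equals $(0,p)$. The target is linear and $L$ is additive, so neither the GAM restriction nor the interaction measure of [1] detects a problem. Yet $b_2=p^2$, so $\xi_M(\{1\})\ge1-p$ in every compatible model. The attribution $\phi^{\rm root}=(p-p^2,p^2)$ gives a rare fault almost all the credit.

This answers RQ2. ASV is always valid, but each of its orderings gives every initial segment the smallest valid share. In monotone networks, the rearrangement gives the largest.

## VI. ASV on additive causal models

Example 4 shows that additivity in the observed variables does not settle the attribution. What matters is whether the target can be additive in the noise terms. Using (5), define the *irreducible interaction*
$$\Delta=\operatorname{Var}T-\sum_j b_j.$$
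It depends only on the network.

**Theorem VI.1 (Irreducible interaction).** *In every network,*
$$\Delta=\min_M\sum_{|B|\ge2}\sigma^2_M(B),$$
*and the set of valid attributions has $\ell_1$-diameter at most $2\Delta$. In a monotone network, the diameter is at least $\Delta$. If $\Delta=0$, then ASV equals $(b_1,\dots,b_n)$ and is the only valid attribution.*

*Proof.* The sum equals $\operatorname{Var}T-\sum_jv_M(\{j\})$. By Theorem IV.2, one model maximizes all the $v_M(\{j\})$, which gives the formula. For valid $\phi$, the vector $\phi-b$ is nonnegative and has sum $\Delta$. This proves the upper bound and the last assertion.

In a monotone network, the quantile model maximizes every $v_M(\{j\})$, so its components with $|B|\ge2$ total $\Delta$. Each such $B$ meets both a uniformly random set and its complement with probability at least $1/2$. Some set $S$ therefore splits components of total variance at least $\Delta/2$. Assign these components once to members inside $S$ and once to members outside $S$, dividing all others in the same way both times. The two attributions are valid by Theorem V.1(b), and their distance is at least $\Delta$. ∎

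A linear structural model with independent errors and a linear target has $\Delta=0$, whatever the signs of its coefficients.

When $\Delta=0$, we can also describe the joint range of all components. We take $G$ to be transitively closed, so that every ancestor is a parent. This represents the knowledge that ASV uses, namely the ancestor relation. Let
$$\mathcal B_k=\{B:\ k\in B\subseteq pa(k)\cup\{k\}\}.$$

**Theorem VI.2 (All possible decompositions).** *Suppose that $G$ is transitively closed, all kernels are atomless, and $\Delta=0$. The closure of the set of vectors $(\sigma^2_M(B))_B$ consists exactly of the nonnegative vectors $(s_B)_B$ that vanish outside $\bigcup_k\mathcal B_k$ and satisfy*
$$\sum_{B\in\mathcal B_k}s_B=b_k\qquad(k\in V).$$
*Consequently, the following bounds are sharp:*
$$\frac{b_j}{1+|pa(j)|}\ \le\ \mathrm{ICC}_j(M)\ \le\ b_j+\frac12\sum_{k:\ j\in pa(k)}b_k.\tag{7}$$

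The proof is in Appendix D. The two theorems answer RQ3. If some compatible model is additive in its noise terms, then ASV is the only valid attribution. For monotone networks the converse also holds. In the setting of Theorem VI.2, the $n$ values of ASV and the graph determine the closure of the whole identified set. Even with Gaussian data and a linear target, the intrinsic contribution of a root can exceed its ASV by nearly half the ASV of all its descendants.

## VII. Extension to classification

Let $T\in\{0,1\}$, and let $H$ be a continuous concave measure of uncertainty on $[0,1]$, such as binary entropy. Replace $v_M(S)$ by
$$H(ET)-E\,H(E[T\mid N_S]),$$
and change $L$ and $v^\uparrow$ in the same way.

Since Theorem IV.1(a) holds in convex order, (3) remains true, and part (c) is unchanged. Part (b) also carries over. For the variance, $v_M(S)-L(S^\circ)$ is the squared $L^2$ distance between $E[T\mid N_S]$ and $E[T\mid X_{S^\circ}]$. This distance tends to zero along the models $M_m$, and $H$ is uniformly continuous.

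For entropy, the set function is the mutual information $I(T;N_S)$. By independence, its increment at $j$ is $I(T,N_S;N_j)$, which increases with $S$. It is therefore supermodular, and so is $I(T^\uparrow;Z_S)$. The vector of increments of a supermodular function along any order dominates that function on every set [21]. Thus ASV, the Shapley value of $I(T^\uparrow;Z_S)$, and its increments along the order $n,\dots,1$ all satisfy (6), with the entropy of $T$ as total. No passage to logits is needed.

## VIII. Approximation in practice

In a monotone network, the nested quantiles in (2) need not be computed. By Theorem IV.1(c), it suffices to fit one conditional quantile function per node and simulate the quantile model. No separate predictor is trained for any coalition.

Draw independent noise vectors $Z,Z'$. For $j=1,\dots,n+1$, let $T^{(j)}$ be the target computed from $(Z'_{<j},Z_{\ge j})$. Then Lemma A.2 gives
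$$\phi^{\rm root}_j=E\big[T^{(1)}\big(T^{(j)}-T^{(j+1)}\big)\big].$$
Given the kernels, $n+1$ passes through the graph yield an unbiased estimate of the whole vector. We do not analyze the statistical error of fitting the kernels.

## IX. Conclusions

We bounded the variance explained by any set of noise terms on any causal graph, and proved both bounds sharp for continuous monotone networks. For other networks, we determined exactly which graphs and sets make the upper endpoint hard to compute.

The bounds separate two kinds of apparent failure of ASV. In some cases, such as parity, its answer is the only one consistent with every compatible model. In others, such as the rare fault, it gives nothing to a cause that matters in every compatible model, and the causal rearrangement corrects it.

Sharp bounds under hidden confounding remain open, as do sharp bounds on $\mathrm{ICC}_j$ for general networks outside the setting of Theorem VI.2.

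## Appendix

### A. Auxiliary lemmas

**Lemma A.1.** *If $A$ is ancestral, then $X$ and $N_A$ are conditionally independent given $X_A$, and $E[T\mid N_A]=E[T\mid X_A]$.*

*Proof.* The vector $X_A$ is a function of $N_A$. The vector $X$ is a function of $X_A$ and $N_{V\setminus A}$, and the latter is independent of $N_A$. ∎

**Lemma A.2.** *Compute $X'$ and $T'$ from the same $N_S$ and an independent copy of $N_{V\setminus S}$. Then $v_M(S)=\operatorname{Cov}(T,T')$.*

*Proof.* Given $N_S$, the variables $T$ and $T'$ are independent and have the same law. ∎

**Lemma A.3 (cf. [10]).** *Let $\mu$ be a probability measure and let $N$ be a random element with $\int E|a(c,N)|\,\mu(dc)<\infty$. Let $q(c,\cdot)$ be the quantile function of $a(c,N)$. Then, for uniform $U$,*
$$\int a(c,N)\,\mu(dc)\ \preceq\ \int q(c,U)\,\mu(dc).$$

*Proof.* Denote the two sides by $Y$ and $\bar q(U)$. Their means agree. Fix $t$ and let $p=P(Y>t)$. The integral of a random variable over an event of probability $p$ is at most the integral of its quantile function over $(1-p,1)$. Applying this to each $a(c,N)$ and integrating in $c$ gives
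$$E(Y-t)^+\le\int_{1-p}^1(\bar q(u)-t)\,du\le E(\bar q(U)-t)^+.$$
Together with equal means, these inequalities characterize the convex order. ∎

We also use the following construction. Let $w(x,y)$ be Borel. Suppose that node $j$ computes, from its parent value $x$ and its own noise, a number $z$ with the law of $w(x,Y)$ for $Y\sim P_j(\cdot\mid x)$. Using one more independent uniform variable, draw $X_j$ from a regular conditional law of $X_j$ given $X_{pa(j)}=x$ and $w(X_{pa(j)},X_j)=z$. The resulting equation is compatible, and $w(X_{pa(j)},X_j)=z$ almost surely. We say that it *sets $w$ to $z$*.

### B. Proof of Theorem IV.1

**(a)** By Lemma A.1, $E[T\mid X_{S^\circ}]$ is the conditional expectation of $E[T\mid N_S]$ given $N_{S^\circ}$. Jensen's inequality gives the first comparison.

For the second, take the $U_j$ independent of $N$. For $r\le j\le n$, define
$$T_j=g_j(X_{\le j},U_{>j}),\qquad Z^j=(N_{\le j},U_{>j}),\qquad Y_j=E[T_j\mid Z^j_S].$$
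Then $T_n=T$ and $Y_n=E[T\mid N_S]$. Also $T_r=T^\uparrow$. Since each root is a function of its own noise, $Y_r=E[T^\uparrow\mid Z_S]$.

Fix $j>r$ and let $C=(N_{<j},U_{>j})$. This vector determines $X_{<j}$ and is independent of $(N_j,U_j)$. We can write
$$T_j=a(C,N_j),\qquad T_{j-1}=q(C,U_j).$$
By compatibility and (2), $q(c,\cdot)$ is the quantile function of $a(c,N_j)$. Hence $T_j$ and $T_{j-1}$ have the same conditional law given $C$. In particular, every $T_j$ has the law of $T$.

It remains to show that $Y_j\preceq Y_{j-1}$.

If $j\notin S$, then $Z^j_S=Z^{j-1}_S$ is a subvector of $C$, so $Y_j=Y_{j-1}$.

If $j\in S$, split $C$ into the coordinates $C_{\rm in}$ indexed by $S$ and the remaining coordinates, whose law we call $\mu$. By independence,
$$Y_j=\int a(C_{\rm in},c,N_j)\,\mu(dc),\qquad Y_{j-1}=\int q(C_{\rm in},c,U_j)\,\mu(dc).$$
Apply Lemma A.3 for almost every value of $C_{\rm in}$, and then average over that value.

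**(b)** Partition $\mathbb R^{pa(j)}$ into half-open cubes of side $2^{-m}$, with a single cube if $j$ is a root. Let $N_j=(U_{j,c})_c$ consist of independent uniform variables, one for each cube. Define $M_m$ by
$$X_j=Q_j(X_{pa(j)},U_{j,c}),\qquad\text{where $c$ is the cube containing }X_{pa(j)}.$$
This model is compatible and does not depend on $S$.

Fix $S$, put $A=S^\circ$, and generate the pair $(X,X')$ of Lemma A.2 node by node. Given all earlier pairs, there are three cases.

- If $j\in A$, then $X_j=X_j'$ is a single draw from the kernel.
- If $j\notin S$, then $X_j$ and $X_j'$ are independent draws from their respective kernels.
- If $j\in S\setminus A$, they are again independent draws, unless $X_{pa(j)}$ and $X'_{pa(j)}$ lie in the same cube.

Let $(Y,Y')$ be generated with a single draw at every node of $A$ and independent draws at all other nodes. Since $A$ is ancestral, $Y$ and $Y'$ are conditionally independent given $Y_A=Y'_A$, and each has the law of $X$. Thus $\operatorname{Cov}(f(Y),f(Y'))=L(A)$.

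Couple the two constructions so that they agree until the first node of $S\setminus A$ at which the two parent vectors share a cube. They then differ with probability at most
$$\delta_m=\sum_{j\in S\setminus A}P\big(\|Y_{pa(j)}-Y'_{pa(j)}\|_\infty\le2^{-m}\big).$$
By the maximality of $A$, each $j\in S\setminus A$ has a parent $i\notin A$. The kernel of $i$ is atomless, so $Y_i\ne Y'_i$ almost surely. The law of $(Y,Y')$ does not depend on $m$. Hence $\delta_m\to0$.

All four target values have the law of $T$. Using $|st|\le(s^2+t^2)/2$ on the event where the constructions differ, we obtain, for every $K>0$,
$$|v_{M_m}(S)-L(A)|\le 2K^2\delta_m+2E\big[T^2\mathbf 1_{\{|T|>K\}}\big].$$
Let $m\to\infty$ and then $K\to\infty$.

**(c)** Put $\hat g_n=f$ and, for $j>r$,
$$\hat g_{j-1}(x_{<j},u_j,u_{>j})=\hat g_j\big(x_{<j},Q_j(x_{pa(j)},u_j),u_{>j}\big).\tag{8}$$
The target in the quantile model is $\hat g_r(Z)$. By monotonicity, each $Q_j$ is nondecreasing in its non-root parents. By backward induction, each $\hat g_j$ is therefore nondecreasing in its non-root $x$-coordinates.

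We claim that, for every $x_{\le j}$, the functions $g_j$ and $\hat g_j$ agree for almost every $u_{>j}$. This holds for $j=n$. Assume it for some $j>r$, and fix $x_{<j}$. By Fubini's theorem, for almost every $u_{>j}$ the two functions agree for $P_j(\cdot\mid x_{pa(j)})$-almost every $x_j$.

For such $u_{>j}$, regard the right side of (8) as a function of $u_j$. It is nondecreasing, because $j$ is not a root. Under uniform $u_j$, it has the law whose quantile function is (2). It therefore equals (2) for almost every $u_j$. This proves the claim, and the case $j=r$ gives (c).

**(d)** Take two compatible models. Give each node the noise terms of both, together with an independent coin of bias $t$ that selects which equation to use. The resulting model is compatible for every $t\in[0,1]$. Conditioning on the coins in Lemma A.2 shows that its value at $S$ is a polynomial in $t$. It therefore takes every value between those of the two given models. ∎

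### C. Proof of Theorem IV.2

**(a)** A set that is entered nowhere is ancestral, so Lemma A.1 applies.

**(b)** The parents of a member of $A$ lie in $S$, and by acyclicity they differ from $i$. Thus $A$ is ancestral.

Let $D$ consist of the nodes other than $i$ that do not descend from $i$. Both $D$ and $D\cup\{i\}$ are ancestral, and $A\subseteq pa(i)\subseteq D$. By Lemma A.1,
$$E[T\mid N_{D\cup\{i\}}]=\eta(X_D,X_i)$$
for some function $\eta$.

Let $\mathcal G=\sigma(N_A,X_{pa(i)},N_i)$, which is contained in $\sigma(N_{D\cup\{i\}})$. The noise $N_i$ is independent of $N_D$. Also, $X_D$ is independent of $N_A$ given $X_A$, and hence given $X_{pa(i)}$. The law of $X_D$ given $\mathcal G$ is therefore its law given $X_{pa(i)}$. Since $X_i$ is $\mathcal G$-measurable,
$$E[T\mid\mathcal G]=\int\eta(x_D,X_i)\,P(dx_D\mid X_{pa(i)}).$$
The right side is a function of the $\mathcal G$-measurable pair $(X_{pa(i)},X_i)$, so it equals $h_i(X_{pa(i)},X_i)$. Averaging over the parents gives
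$$E[T\mid N_S]=\int h_i\big(x,F_i(x,N_i)\big)\,P(X_{pa(i)}\in dx\mid X_A).\tag{9}$$

Lemma A.3, applied conditionally on $X_A$, bounds the variance of (9) by the right side of (4). Equality holds if the equation of node $i$ sets $h_i$ to $q_i(X_{pa(i)},U_i)$. This choice does not depend on $A$ or on the other equations, so it can be made at every node at once.

**(c)** There are distinct $i,j\in S$ such that $i$ has a parent $\ell\notin S$ and $j\notin pa(i)$. If $S$ is entered at only one node, this is the failure of (b). Otherwise, take two nodes $i<j$ at which $S$ is entered.

We reduce from unweighted Max-Cut [22]. Let $\Gamma$ have vertices $1,\dots,k$ and edges $1,\dots,m$, oriented arbitrarily. Put $\gamma_a(e)=1$ if $a$ is the head of $e$, $\gamma_a(e)=-1$ if $a$ is its tail, and $\gamma_a(e)=0$ otherwise.

Let all kernels ignore their parents. Take $X_\ell$ uniform on $\{1,\dots,k\}$, $X_i$ uniform on $\{-1,1\}$, and $X_j$ uniform on $\{1,\dots,m\}$. All other variables are constant. Define
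$$T=t_{X_\ell,X_i}(X_j),\qquad t_{a,s}(e)=2e+s\gamma_a(e).$$
Each $t_{a,s}$ is nondecreasing.

Consider any compatible model. The only nonconstant parent of $i$ is $\ell$, so we may write $s_a=F_i(a,N_i)$. Each $s_a$ is a fair sign. Let $J_a$ be the value that the equation of $j$ returns when $X_\ell=a$ and $X_i=s_a$, where arguments that are not parents of $j$ are ignored. Given $N_i$, each $J_a$ is a function of $N_j$ and is uniform on $\{1,\dots,m\}$. Since $\ell\notin S$ and its kernel ignores its parents, $X_\ell$ is uniform given $N_S$. Hence
$$E[T\mid N_S]=\frac1k\sum_a t_{a,s_a}(J_a).$$

Apply Lemma A.3 conditionally on $N_i$. Because every $t_{a,s}$ is nondecreasing, the second moment of this variable is at most
$$E\ \frac1m\sum_{e=1}^m\Big(2e+\frac1k\sum_a s_a\gamma_a(e)\Big)^2.$$
The cross terms vanish because $Es_a=0$. The square $(\sum_as_a\gamma_a(e))^2$ equals $4$ if the signs cut $e$, and $0$ otherwise. Subtracting $(ET)^2=(m+1)^2$ gives
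$$v_M(S)\le\frac{m^2-1}{3}+\frac{4\,\mathrm{maxcut}(\Gamma)}{mk^2}.$$
Equality holds for $X_j=N_j$ and $X_i=s^*_{X_\ell}N_i$, where $s^*$ is a maximum cut and $N_i$ is a fair sign. Thus $\bar v(S)$ determines $\mathrm{maxcut}(\Gamma)$, and the tables have polynomial size. ∎

### D. Proof of Theorem VI.2

**Necessity.** By Theorem VI.1, some compatible model has $T-ET=\sum_kD_k$, where $D_k$ is a centered function of $N_k$ with variance $b_k$. Since $G$ is transitively closed, $pa(k)$ and $pa(k)\cup\{k\}$ are ancestral. Lemma A.1 gives
$$D_k=E[T\mid X_{pa(k)},X_k]-E[T\mid X_{pa(k)}]=:d_k(X_{pa(k)},X_k).$$
So the variables $d_k(X_{pa(k)},X_k)$ sum to $T-ET$, and each is centered, has variance $b_k$, and is independent of $X_{pa(k)}$. These are properties of the law of $X$. They hold in every compatible model, and we keep the notation $D_k$.

In any compatible model, $D_k$ is a function of $N_{pa(k)\cup\{k\}}$, and $E[D_k\mid N_{pa(k)}]=0$ by Lemma A.1. Its Hoeffding components are therefore indexed by $\mathcal B_k$. These families are disjoint, since every $B\in\mathcal B_k$ has $\max B=k$. The stated constraints follow.

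**Sufficiency.** Fix a probability distribution $\lambda_k$ on each $\mathcal B_k$. Every vector in the statement has the form $s_B=b_k\lambda_k(B)$ for such distributions. Define
$$w_k(x,y)=P_k\big(\{y':(d_k(x,y'),y')\le_{\rm lex}(d_k(x,y),y)\}\mid x\big).$$
Because the kernel is atomless, $W_k=w_k(X_{pa(k)},X_k)$ is a distributional transform [23] of $D_k$ given the parents, with ties broken by $X_k$. It is therefore conditionally uniform. Since $D_k$ is independent of the parents, $D_k=\kappa_k(W_k)$ almost surely, where $\kappa_k$ is the quantile function of $D_k$.

Fix an integer $m\ge2$, and let $I=\{0,\dots,m-1\}$. Let $N_k$ contain the following independent items:

- a random set $B_k\sim\lambda_k$;
- a tag $\tau_k$, uniform on $I$;
- a table of independent uniform elements of $I$, indexed by the pairs $(B,z)$ with $B\in\mathcal B_k$ and $z\in I^{B\setminus\{k\}}$;
- a uniform variable $U_k$, and one more for the construction at the end of Appendix A.

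For each $i\in B_k\setminus\{k\}$, the equation of node $k$ reads the second base-$m$ digit $z_i$ of $w_i(X_{pa(i)},X_i)$. It can do so because $pa(i)\cup\{i\}\subseteq pa(k)$. It takes the table entry $C_k$ at $(B_k,z)$ and sets $w_k$ to
$$\frac{C_k}{m}+\frac{\tau_k+U_k}{m^2}.$$
This number is uniform for every value of the parents, so the model is compatible. Almost surely, the digits read are $z_i=\tau_i$.

Fix $S$ and form the two copies of Lemma A.2. The $D_k$ have disjoint families of components, and every component of $D_k$ involves $k$. Hence
$$v_M(S)=\sum_{k\in S}E[D_kD_k'].$$
Let $\kappa_{k,m}(c)$ be the average of $\kappa_k$ over $[c/m,(c+1)/m)$. Then $\kappa_{k,m}(C_k)$ is centered, and its $L^2$ distance from $D_k$ tends to zero as $m\to\infty$.

For $k\in S$, condition on $B_k$ and on the tags in both copies. These are independent of the table of $k$. If $B_k\subseteq S$, the two copies read the same entry. Otherwise, some tag in $B_k$ was resampled. The copies then read different, and hence independent, entries with probability at least $1-1/m$. It follows that, for every $S$,
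$$v_M(S)\longrightarrow\sum_kb_k\,\lambda_k(\{B:B\subseteq S\})\qquad\text{as }m\to\infty.$$
Möbius inversion of (1) gives $\sigma^2_M(B)\to b_k\lambda_k(B)$ for $B\in\mathcal B_k$.

**The bounds (7).** For the vector given by the $\lambda_k$, the intrinsic contribution of $j$ is
$$\sum_kb_k\,E\big[\mathbf 1_{\{j\in B_k\}}/|B_k|\big].$$
The term $k=j$ ranges over $[\,b_j/(1+|pa(j)|),\ b_j\,]$. Each term with $j\in pa(k)$ ranges over $[0,b_k/2]$, and all other terms vanish. The $\lambda_k$ can be chosen independently of one another, so both bounds are sharp. ∎
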